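# Multi-Level Monte Carlo Validation of Metamodels for Lipschitz Simulation Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level Monte Carlo (MLMC) builds a metamodel of a simulation with $d\ge3$ parameters and Lipschitz output in $\mathcal O(\epsilon^{-d})$ runs, where $\epsilon^2$ is the target mean integrated squared error. We ask how many runs it takes to *check* that a given metamodel meets its target, assuming known bounds on the second moments of the output and of its Lipschitz coefficient. Distinguishing an $L_2$ error below $\epsilon/2$ from one above $\epsilon$ takes order $\epsilon^{-2}$ runs in every fixed dimension. In the worst case over domains in the unit cube, with the maximum norm, the exact order is $\epsilon^{-2}\min\{d,\log\epsilon^{-1}\}$. For $L_p$ error on the cube, $2\le p<\infty$, we find the exact order with and without common random numbers, apart from a logarithm at the Sobolev exponent $p=2d/(d-2)$. With common random numbers, the order is $\epsilon^{-2}$ for every $p$ below this exponent. Without them, it is larger for every $p\ge2$. As an application, we give a stopping rule that guarantees a user-specified precision for any metamodeling method.

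## 1 Introduction

A stochastic simulation model with input $\theta$ produces a random output $Y(\theta)$, and a metamodel approximates the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$. Rosenbaum and Staum (2015), building on Heinrich (2001) and Giles (2008), showed that multi-level Monte Carlo (MLMC) reduces the cost of building a metamodel when $Y$ is Lipschitz continuous in $\theta$. For $d\ge3$ parameters, it attains mean integrated squared error (MISE) $\epsilon^2$ in $\mathcal O(\epsilon^{-d})$ runs, compared with $\mathcal O(\epsilon^{-d-2})$ for standard Monte Carlo. The exponent $d$ cannot be improved in the worst case, even for noiseless output (Novak, 1988).

Many response surfaces are far from the worst case, so Rosenbaum and Staum proposed stopping when two consecutive refinements are small. Their rule worked well in experiments, but it can be misled. Take the noiseless output $Y(\theta)=\operatorname{dist}(\theta_1,\tfrac14\mathbb Z)$ on $[0,1]^d$. It vanishes on the first three dyadic grids, so the procedure returns the zero metamodel, with MISE $1/192$, whatever the target. This leads to our question: *is it as expensive to check a metamodel as to build one?*

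Our first contribution is to determine the cost of checking, given known bounds on the second moments of the output and its Lipschitz coefficient. For integrated squared error, the cost is of order $\epsilon^{-2}$ in every fixed dimension, as for estimating a single expectation. More generally, measure error in $L_p$ on the cube, with $2\le p<\infty$, and put
$$\phi=\frac{pd}{2(p+d)}.$$
Theorem 1 gives the following orders.

| | With common random numbers | Without |
|---|---|---|
| $p=2$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log\epsilon^{-1}$ |
| $p>2$, $\phi<1$ | $\epsilon^{-2}$ | $\epsilon^{-p(d+2)/(p+d)}$ |
| $\phi=1$ | between $\epsilon^{-2}$ and $\epsilon^{-2}\log\epsilon^{-1}$ | $\epsilon^{-p(d+2)/(p+d)}$ |
| $\phi>1$ | $\epsilon^{-2\phi}$ | $\epsilon^{-p(d+2)/(p+d)}$ |

The lower bounds apply to all sequential, randomized tests. For $p=2$, Theorem 2 also determines how the cost depends on dimension: in the worst case over domains in the unit cube, with the maximum norm, it is $\epsilon^{-2}\min\{d,\log\epsilon^{-1}\}$ up to absolute constants.

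Our second contribution is a stopping rule with a guarantee (Theorem 3). Applied to MLMC on the cube with $d\ge3$, it attains MISE at most $\epsilon^2$ for every output satisfying our assumptions. Its expected cost is always $\mathcal O(\epsilon^{-d})$. The cost falls to $\mathcal O(\epsilon^{-1-d/2})$ if the response surface has bounded second derivatives, although the procedure is not told so.

Section 2 explains the method. Section 3 gives the assumptions and proves the upper and lower bounds. Section 4 presents the stopping rule, and Section 5 lists open questions. Appendix A discusses earlier work and the ideas we have borrowed.

## 2 Multi-Level Monte Carlo Validation

Let $g$ be a given metamodel and $r=\mu-g$ its residual. We wish to assess
$$R=\|r\|_p=\Big(\int_\Theta|r|^p\,\mathrm d\nu\Big)^{1/p},$$
where $\nu$ is a probability measure on the parameter domain $\Theta$.

### 2.1 Motivation

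Take $p=2$. An obvious design samples $K$ points from $\nu$ and runs $M$ independent replications at each. If the output variance is a constant $v$, the usual unbiased estimator of $R^2$ has variance
$$\frac1K\Big(\operatorname{Var}_\nu[r^2]+\frac{4vR^2}{M}+\frac{2v^2}{M(M-1)}\Big).$$
We need this to be $\mathcal O(\epsilon^4)$ when $R$ is of order $\epsilon$. A residual of size one on a set of measure $\epsilon^2$ forces $K\gtrsim\epsilon^{-2}$. The last term forces $KM^2\gtrsim\epsilon^{-4}$. Hence the cost $KM$ is at least of order $\epsilon^{-3}$.

This design is wasteful because a large, localized error calls for many points examined roughly, whereas a small, widespread error calls for few points examined accurately. An error of size $\sigma$ matters only if it occupies measure about $(\epsilon/\sigma)^2$. To find it, we should examine $(\sigma/\epsilon)^2$ points to accuracy $\sigma$. With independent runs, this costs $\epsilon^{-2}$ for each of about $\log\epsilon^{-1}$ values of $\sigma$.

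Common random numbers (CRN) make these costs decrease geometrically in $\log(\sigma/\epsilon)$. If we are going to examine many points to accuracy $\sigma$, we can afford to build an auxiliary MLMC metamodel with variance $\sigma^2$ on a grid of about as many points. Its bias at a point under examination is removed by simulating the difference between that point and a nearby grid point, using CRN. The more points we examine, the finer the grid, and the less noisy this difference.

A difficulty remains: among many points examined roughly, some will look bad by chance. We deal with this by screening, examining a point more accurately only while it continues to look bad.

### 2.2 The Screening Estimator

A *probe* with accuracy $\sigma$, set-up cost $a$, and query cost $b$ is a procedure in two parts. The set-up uses at most $a$ runs. Afterwards, a query at any point $\theta$ uses at most $b$ further runs, on fresh random number streams, and returns an estimate of $\mu(\theta)$. For each fixed $\theta$, the mean squared error, taken over both parts, must be at most $\sigma^2$.

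A *robust probe* returns the median of $2\lfloor p\rfloor+1$ independent copies of a probe, each with its own set-up.

Fix a precision $\tau=2^{-J}$, with $J$ a non-negative integer, and let $\sigma_j=2^j\tau$. Set up independent robust probes with accuracies $\sigma_0,\dots,\sigma_J$, and a further independent copy of the one with accuracy $\sigma_0$, called the final probe. Let $K=\lceil\tau^{-p}\rceil$. For $i=1,\dots,K$, independently:

1. Sample a candidate $\theta_i$ from $\nu$ and a uniform random number $U_i\in(0,1)$.
2. For $j=J,J-1,\dots,0$, query probe $j$ at $\theta_i$ and subtract $g(\theta_i)$ to get $Z_{ij}$. Discard the candidate as soon as $U_i>I_{ij}$, where $I_{ij}=\sigma_j^p+|Z_{ij}|^p$.
3. If the candidate survives, query the final probe at $\theta_i$ and subtract $g(\theta_i)$ to get $Z_i$.

A candidate survives exactly when $U_i\le\pi_i=\min\{1,I_{i0},\dots,I_{iJ}\}$. The screening estimator is
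$$\hat R=\Big(\frac1K\sum_{i=1}^K\frac{1\{U_i\le\pi_i\}}{\pi_i}\,|Z_i|^p\Big)^{1/p}.\tag{1}$$

**Remark 1** We count only simulation runs. The estimator also evaluates $g$ at $K$ points. For $p=2$, this number is of order $\tau^{-2}$. For $p>2$, it may exceed the number of runs, because the roughest probes have query cost zero.

## 3 Theoretical Analysis

We first state the framework. We then construct probes, analyze screening, and prove the information bounds that show the resulting costs to be necessary.

### 3.1 The Validation Problem

The simulation output is a measurable random field $Y:\Theta\times\Omega\to\mathbb R$. Distances between inputs are measured in the maximum norm.

**Assumption 1** The domain $\Theta$ is a compact subset of $[0,1]^d$, and $\nu$ is a known Borel probability measure on $\Theta$.

**Assumption 2** $\mathbb E[Y(\theta)^2]\le1$ for every $\theta\in\Theta$.

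**Assumption 3** There is a random variable $\kappa$ with $\mathbb E[\kappa^2]\le1$ such that, almost surely, $|Y(\theta)-Y(\theta')|\le\kappa\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

These are the first three assumptions of Rosenbaum and Staum (2015), except that we allow a general $\nu$ and take the moment bounds to be known and scaled to one. They imply $|\mu|\le1$ and
$$\mathbb E\big[(Y(\theta)-Y(\theta'))^2\big]\le\|\theta-\theta'\|^2.\tag{2}$$
A metamodel is any measurable function $g:\Theta\to[-1,1]$. It need not be continuous, and clipping a metamodel to $[-1,1]$ can only reduce its error. Thus $|r|\le2$.

A procedure has access to independent random number streams $\omega^1,\omega^2,\dots$. A *run* evaluates $Y(\theta,\omega^k)$, where $\theta$ and $k$ may depend on all earlier outputs and on auxiliary randomness. A procedure is *without CRN* if it uses no stream twice.

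A *validation test* for $g$ is a procedure that, for every $Y$ satisfying Assumptions 2 and 3,

- accepts with probability at least $0.9$ if $R\le\epsilon/2$, and
- rejects with probability at least $0.9$ if $R\ge\epsilon$.

Let $C_p(\epsilon)$ be the least $n$ such that every metamodel has a validation test using at most $n$ runs. Define $C_p^{\rm ind}(\epsilon)$ likewise for tests without CRN. Throughout, $2\le p<\infty$ and $0<\epsilon\le1/2$. The letter $c$ denotes positive constants that depend only on $p$ and may change from line to line.

### 3.2 Probes

The median supplies the higher moments that we have not assumed the output to have.

**Lemma 1** The error $e$ of a robust probe with accuracy $\sigma$, at any fixed point, satisfies $\mathbb E|e|^{2p}\le c\sigma^{2p}$.

*Proof.* Let $k=\lfloor p\rfloor+1$. If $|e|>t\sigma$, then at least $k$ of the $2k-1$ copies err by more than $t\sigma$. By independence and Chebyshev's inequality, this has probability at most $4^kt^{-2k}$. Since $2k>2p$, integrating the tail gives the result. □

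For $l\ge0$, partition $[0,1]^d$ into $2^{dl}$ dyadic cells and choose a point of $\Theta$ in each cell that meets $\Theta$. Let $[\theta]_l$ be the point chosen in the cell containing $\theta$. Then
$$\|\theta-[\theta]_l\|\le2^{-l},\qquad\|[\theta]_l-[\theta]_{l-1}\|\le2^{1-l}.$$

**Lemma 2** Suppose Assumptions 1–3 hold. Let $\sigma\le1$ be a power of two, let $\ell\ge0$ be an integer with $2^{-\ell}\ge\sigma/2$, and put $S_\ell=\sum_{l=0}^\ell2^{(d/2-1)l}$. There is a probe with accuracy $\sigma$ and
$$a\le32\,\sigma^{-2}S_\ell^2,\qquad b=\begin{cases}4^{1-\ell}\sigma^{-2}&\text{if }2^{-\ell}\ge\sigma,\\0&\text{if }2^{-\ell}=\sigma/2.\end{cases}$$
There are also two probes without CRN, with costs $(a,b)=(0,\sigma^{-2})$ and $(a,b)=(2^{d+1}\sigma^{-d-2},0)$.

*Proof.* For $l=0,\dots,\ell$, take
$$M_l=\big\lceil8\sigma^{-2}S_\ell\,2^{-(d/2+1)l}\big\rceil$$
fresh streams. Run each at the chosen points of level $l$ and, if $l\ge1$, of level $l-1$. Write $\bar Y_l$ for the resulting averages. The MLMC estimator
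$$\bar Y_0([\theta]_0)+\sum_{l=1}^\ell\big(\bar Y_l([\theta]_l)-\bar Y_l([\theta]_{l-1})\big)\tag{3}$$
has mean $\mu([\theta]_\ell)$. By Assumption 2 and (2), its variance is at most $\sum_l4^{1-l}/M_l\le\sigma^2/2$. Its cost is at most
$$2\sum_l2^{dl}M_l\le4\cdot2^{d\ell}+16\sigma^{-2}S_\ell^2\le32\sigma^{-2}S_\ell^2,$$
because $2^{d\ell}=4^\ell2^{(d-2)\ell}\le4\sigma^{-2}S_\ell^2$.

If $2^{-\ell}=\sigma/2$, a query returns (3), whose squared bias is at most $\sigma^2/4$ by (2). Otherwise, a query adds to (3) the average of $Y(\theta)-Y([\theta]_\ell)$ over $2\cdot4^{-\ell}\sigma^{-2}$ fresh streams. This removes the bias and adds variance at most $\sigma^2/2$.

The first probe without CRN averages $\sigma^{-2}$ independent runs at $\theta$. The second takes $2^{-\ell}=\sigma/2$, makes $2\sigma^{-2}$ independent runs at each chosen point of level $\ell$ during set-up, and returns the average at $[\theta]_\ell$. □

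### 3.3 Error and Cost of Screening

Let $a_j$ and $b_j$ be the costs of the probe with accuracy $\sigma_j$, and define
$$W=\sum_{j=0}^J\big(a_j+2^{jp}b_j\big).$$

**Proposition 1** Under Assumptions 1–3, there is $c_1\ge1$, depending only on $p$, such that
$$\mathbb P\big(|\hat R-R|\ge u\big)\le c_1(\tau/u)^p\quad\text{for all }u>0,\tag{4}$$
and the expected number of runs is at most
$$c_1\big(1+(R/\tau)^p\big)W.\tag{5}$$

*Proof.* For the analysis, imagine that every $Z_{ij}$ and $Z_i$ is generated, whether or not it is needed. These variables are independent of the $U_i$.

*Cost.* A candidate is queried by probe $j<J$ only if $U_i\le I_{i,j+1}$. By Lemma 1, this has probability at most $\mathbb E[I_{i,j+1}]\le c(\sigma_j^p+R^p)$. The same bound holds for $j=J$, since $\sigma_J=1$. It also holds for the final probe, with $j=0$, since that query requires $U_i\le I_{i0}$. As $K\le2\tau^{-p}$, the expected number of queries at accuracy $\sigma_j$ is at most $c\,2^{jp}(1+(R/\tau)^p)$. This proves (5).

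*Survival probabilities.* We show that
$$\mathbb E[\pi_i^{-1}\mid\theta_i]\le\frac{c}{\tau^p+|r(\theta_i)|^p}.\tag{6}$$
Always $\pi_i\ge\tau^p$. Let $x=|r(\theta_i)|/2\le1$, and suppose $x>0$. Write $e_{ij}=Z_{ij}-r(\theta_i)$. If $\sigma_j\ge x$ or $|e_{ij}|\le x$, then $I_{ij}\ge x^p$. Consequently
$$\pi_i^{-1}\le x^{-p}+\sum_{j:\,\sigma_j<x}\sigma_j^{-p}\,1\{|e_{ij}|>x\}.$$
By Lemma 1, the conditional expectation of the sum is at most $c\,x^{-2p}\sum_{\sigma_j<x}\sigma_j^p\le c\,x^{-p}$. Combining the two bounds gives (6).

*Error.* Let $\mathcal G$ be the $\sigma$-field generated by all the set-ups, and define $\bar R^p=\mathbb E[|Z_1|^p\mid\mathcal G]$. Since $\theta_1$ is independent of $\mathcal G$, the conditional Minkowski inequality and Lemma 1 give
$$\mathbb E|\bar R-R|^p\le\mathbb E|Z_1-r(\theta_1)|^p\le c\tau^p.\tag{7}$$
Given $\mathcal G$, the summands in (1) are independent and identically distributed with mean $\bar R^p$. Given $\theta_1$ alone, $Z_1$ and $\pi_1$ are independent, and
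$$\mathbb E[|Z_1|^{2p}\mid\theta_1]\le c(\tau^p+|r(\theta_1)|^p)^2.$$
Hence, by (6),
$$\mathbb E\big[(\hat R^p-\bar R^p)^2\big]\le\frac1K\,\mathbb E\Big[\frac{|Z_1|^{2p}}{\pi_1}\Big]\le c\,\tau^p(\tau^p+R^p).\tag{8}$$

Inequality (4) is trivial for $u<\tau$, so let $u\ge\tau$. By (7), $|\bar R-R|>u/2$ with probability at most $c(\tau/u)^p$. Suppose instead that $|\bar R-R|\le u/2$ and $|\hat R-R|\ge u$. Put $\delta=|\hat R-\bar R|$ and $m=\max\{\hat R,\bar R\}$. Then $m\ge\delta\ge u/2$ and $m\ge R-u/2$, so $m\ge(R+u)/4$. Because $p\ge2$,
$$(\hat R^p-\bar R^p)^2\ge\delta^2m^{2p-2}\ge\delta^pm^p\ge8^{-p}u^p(\tau^p+R^p).$$
By (8), this too has probability at most $c(\tau/u)^p$. □

It remains to choose the probes so that $W$ is small.

**Proposition 2** Under Assumptions 1–3, the probes can be chosen so that, as $\tau\to0$ with $d$ and $p$ fixed, $W$ is $\mathcal O(\tau^{-2})$ if $\phi<1$, $\mathcal O(\tau^{-2}\log\tau^{-1})$ if $\phi=1$, and $\mathcal O(\tau^{-2\phi})$ if $\phi>1$. For $p=2$, the same choice gives
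$$W\le c\,\tau^{-2}\min\{d,J+1\}\tag{9}$$
with an absolute constant. Probes without CRN can be chosen so that $W$ is $\mathcal O(\tau^{-2}\log\tau^{-1})$ if $p=2$ and $\mathcal O(\tau^{-p(d+2)/(p+d)})$ if $p>2$.

*Proof.* Define
$$\beta=p-2-\frac{2p}d=\frac{2(p+d)}d(\phi-1),\qquad j^*=\frac{Jd}{p+d}.$$
Then $2^{j^*}\tau=\tau^{p/(p+d)}$ and $\tau^{-2}2^{\beta j^*}=\tau^{-2\phi}$. For accuracy $\sigma_j$, apply Lemma 2 with level
$$\ell_j=\min\{\lfloor jp/d\rfloor,\ J-j+1\}.$$

If $b_j>0$, then $\ell_j=\lfloor jp/d\rfloor\le J-j$. This implies $j<j^*+1$ and
$$2^{jp}b_j\le16\,\tau^{-2}2^{\beta j}.\tag{10}$$

If $d\le2$, then $S_{\ell_j}\le1+jp$, so $\sum_ja_j\le32\tau^{-2}\sum_j4^{-j}(1+jp)^2\le c\tau^{-2}$. If $d\ge3$, then $S_\ell\le4\cdot2^{(d/2-1)\ell}$, and the two bounds on $\ell_j$ give
$$a_j\le512\min\{\tau^{-2}2^{\beta j},\ 2^{d-2}\sigma_j^{-d}\}.\tag{11}$$
Use the first term of (11) for $j\le j^*$ and the second for $j>j^*$. In every dimension, we get
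$$W=\mathcal O\Big(\tau^{-2}\sum_{0\le j<j^*+1}2^{\beta j}+\tau^{-2\phi}\Big).$$
The three cases follow, because $\beta$ has the sign of $\phi-1$.

For $p=2$, we have $\beta=-4/d$. Use (10) and, when $d\ge3$, the first term of (11) for all $j$. Since $\sum_{j=0}^J2^{-4j/d}\le c\min\{d,J+1\}$, this proves (9).

Without CRN, use the first such probe of Lemma 2 for $j\le j^*$ and the second for $j>j^*$. Then
$$W\le\tau^{-2}\sum_{j\le j^*}2^{(p-2)j}+2^{d+1}\sum_{j>j^*}\sigma_j^{-d-2}.$$
The second term is $\mathcal O(\tau^{-p(d+2)/(p+d)})$. So is the first if $p>2$. If $p=2$, the first is $\mathcal O(\tau^{-2}\log\tau^{-1})$. □

### 3.4 Information Bounds

Our lower bounds use the following problem. There are $N$ sources with unknown means $m=(m_1,\dots,m_N)$. A draw from source $i$ is normal with mean $m_i$ and variance one. A test chooses sources sequentially and makes at most $n$ draws.

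Part (a) of the next lemma is standard. Part (b) says that the costs of searching for errors of different sizes add up, however the test adapts.

**Lemma 3** Suppose a test accepts with probability at least $0.9$ when $m=0$.

(a) If it accepts with probability at most $0.1$ whenever one entry of $m$ equals $\Delta$ and the rest are zero, then $n\ge N/\Delta^2$.

(b) Let $N=2^{L+4}$ with $L\ge1$, and let $\Delta_k=\lambda2^{k/2}$ with $\lambda>0$. Suppose that for each $k=1,\dots,L$, the test accepts with probability at most $0.1$ whenever $m\in\{0,\Delta_k\}^N$ has at least $2^{-k-1}N$ nonzero entries. Then $n\ge L/(102\lambda^2)$.

*Proof.* Let $\mathbb P_0$ be the law of the test's history when $m=0$, and let $T_i$ be the number of draws from source $i$. By Pinsker's inequality, any law $\mathbb P$ under which the test accepts with probability at most $0.4$ satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P)\ge1/2$.

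(a) The divergence for the $i$th alternative is $\Delta^2\mathbb E_0[T_i]/2$. Sum over $i$.

(b) Under $\mathbb P_k$, let each $m_i$ independently equal $\Delta_k$ with probability $q_k=2^{-k}$, and zero otherwise. Since $Nq_k\ge16$, Chebyshev's inequality shows that fewer than $Nq_k/2$ entries are nonzero with probability at most $1/4$. Thus the test accepts with probability at most $0.35$, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge1/2$.

Under $\mathbb P_0$, realize the draws as unit-time increments of independent Brownian motions $B_i$. Each $T_i$ is a bounded stopping time for the filtration of $B_i$, enlarged at time zero by the other Brownian motions and the test's auxiliary randomness. Put
$$\Lambda_{ik}(t)=\exp\big(\Delta_kB_i(t)-\Delta_k^2t/2\big),\qquad f_k(x)=-\log\big(1+q_k(x-1)\big).$$
The likelihood ratio of the history is $\prod_i(1-q_k+q_k\Lambda_{ik}(T_i))$, so
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\sum_i\mathbb E_0\big[f_k(\Lambda_{ik}(T_i))\big].\tag{12}$$

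Fix $i$ and $k$. Let $S$ be the smaller of $T_i$ and the first time $B_i$ reaches $1/\Delta_k$. Up to time $S$, the martingale $\Lambda_{ik}$ is at most $\mathrm e$. Using $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, optional stopping, and the Itô isometry,
$$\mathbb E_0[f_k(\Lambda_{ik}(S))]\le q_k^2\,\mathbb E_0\big[(\Lambda_{ik}(S)-1)^2\big]\le\mathrm e^2q_k^2\Delta_k^2\,\mathbb E_0[T_i].$$
Let $B_i^*=\max_{t\le T_i}B_i(t)$. If $S<T_i$, then $B_i^*\ge1/\Delta_k$, and since $f_k$ is decreasing,
$$f_k(\Lambda_{ik}(T_i))-f_k(\Lambda_{ik}(S))\le f_k(0)-f_k(\mathrm e)\le2\mathrm e\,q_k.$$
Because $q_k\Delta_k^2=\lambda^2$, we obtain
$$\mathbb E_0[f_k(\Lambda_{ik}(T_i))]\le\lambda^2\Big(\mathrm e^2q_k\,\mathbb E_0[T_i]+2\mathrm e\,\Delta_k^{-2}\,\mathbb P_0(B_i^*\ge\Delta_k^{-1})\Big).$$

Now sum over $k$. The numbers $\Delta_k^{-2}$ decrease by factors of two, so
$$\sum_k\Delta_k^{-2}\,1\{\Delta_k^{-1}\le B_i^*\}\le2(B_i^*)^2.$$
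Doob's inequality gives $\mathbb E_0[(B_i^*)^2]\le4\mathbb E_0[T_i]$. The sum over $k$ is therefore at most $(\mathrm e^2+16\mathrm e)\lambda^2\mathbb E_0[T_i]\le51\lambda^2\mathbb E_0[T_i]$. Summing over $i$ in (12) yields $L/2\le51\lambda^2n$. □

### 3.5 Computational Complexity

**Theorem 1** Fix $d\ge1$ and $2\le p<\infty$, and let $\phi=pd/(2(p+d))$. Under Assumptions 1–3, as $\epsilon\to0$, the cost $C_p(\epsilon)$ is

- $\mathcal O(\epsilon^{-2})$ if $\phi<1$,
- $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ if $\phi=1$, or
- $\mathcal O(\epsilon^{-2\phi})$ if $\phi>1$,

whereas $C_p^{\rm ind}(\epsilon)$ is $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ if $p=2$ and $\mathcal O(\epsilon^{-p(d+2)/(p+d)})$ if $p>2$.

For Lebesgue measure on $\Theta=[0,1]^d$, each bound is matched by a lower bound of the same order, except that for $C_p$ at $\phi=1$ the lower bound is of order $\epsilon^{-2}$.

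*Proof.* *Upper bounds.* Let $\tau$ be the largest power of two with $c_1(4\tau/\epsilon)^p\le0.05$. Allow the screening estimator 20 times the number of runs obtained by putting $R=\epsilon$ in (5). Accept if it finishes within this allowance and $\hat R<3\epsilon/4$. By (4) and Markov's inequality, this is a validation test. It uses at most $cW$ runs, and Proposition 2 applies.

*Lower bounds.* We take $g=0$ throughout and let $\xi$ be standard normal.

First consider the output $Y(\theta)=(m+\xi)/2$, constant in $\theta$, with $m\in\{0,2\epsilon\}$. Each stream supplies just one draw. Lemma 3(a) with $N=1$ gives
$$C_p(\epsilon)\ge\frac1{4\epsilon^2}\quad\text{for every }\Theta\text{ and }\nu.\tag{13}$$

Next let $h$ be the smallest power of two with $h^{1+d/p}\ge2^{d+3}\epsilon$. It is of order $\epsilon^{p/(p+d)}$, and $h\le1$ for small $\epsilon$. Divide the cube into $N=h^{-d}$ cells $Q_i$ of side $h$, and define
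$$\psi_i(\theta)=\min\big\{1,\ 4h^{-1}\operatorname{dist}(\theta,\mathbb R^d\setminus Q_i)\big\}.$$
Each $\psi_i$ equals one on a fraction $2^{-d}$ of $Q_i$, and $\sum_ix_i\psi_i$ has Lipschitz constant at most $4h^{-1}\max_i|x_i|$.

The noiseless output $h\psi_i/4$ satisfies our assumptions and has $R\ge(h/4)(h/2)^{d/p}\ge\epsilon$. A test cannot distinguish it from zero without a run in the interior of $Q_i$. When $Y=0$, the test must therefore make such a run with probability at least $0.8$, for each $i$. Hence $C_p(\epsilon)\ge0.8N$, which is of order $\epsilon^{-2\phi}$.

For tests without CRN, consider
$$Y(\theta)=\frac12\Big(\sum_im_i\psi_i(\theta)+\xi\Big),\qquad0\le m_i\le h/2,$$
which satisfies Assumptions 2 and 3. A run at $\theta\in Q_i$ on a fresh stream can be simulated from one draw $V$ from source $i$. It suffices to return $\frac12\big(\psi_i(\theta)V+\sqrt{1-\psi_i(\theta)^2}\,\xi'\big)$, with $\xi'$ an independent standard normal. Lemma 3(a) with $\Delta=h/2$ gives $C_p^{\rm ind}(\epsilon)\ge4h^{-d-2}$, which is of order $\epsilon^{-p(d+2)/(p+d)}$.

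If $p=2$, apply Lemma 3(b) to the same outputs, with $\lambda=2^{(d+3)/2}\epsilon$ and $L=\log_2N-4$. The alternatives are admissible because $\Delta_L\le\lambda h^{-d/2}\le h/2$. Each has
$$R^2\ge\tfrac14\Delta_k^2\,2^{-k-1}\,2^{-d}=\epsilon^2.$$
Since $L$ is of order $\log\epsilon^{-1}$, we get a lower bound of order $\epsilon^{-2}\log\epsilon^{-1}$. □

The condition $\phi<1$ is equivalent to $1/p>1/2-1/d$, which is the condition for the Sobolev space $W_2^1$ on the cube to embed compactly in $L_p$. It always holds for $p=2$. As $p\to\infty$, $\phi$ tends to $d/2$, and the two exponents in Theorem 1 tend to $\max\{2,d\}$ and $d+2$. These are the exponents that Rosenbaum and Staum (2015) found for *building* a metamodel by MLMC and by standard Monte Carlo.

For integrated squared error, dimension affects only the constant. The next theorem says how much it can do so.

**Theorem 2** There are absolute constants $c_2,c_3>0$ such that, under Assumptions 1–3, for all $d\ge1$ and $0<\epsilon\le1/2$,
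$$C_2(\epsilon)\le c_2\,\epsilon^{-2}\min\{d,\log\epsilon^{-1}\}.$$
For normalized Lebesgue measure on $\Theta=([0,\frac14]\cup[\frac34,1])^d$,
$$C_2(\epsilon)\ge c_3\,\epsilon^{-2}\min\{d,\log\epsilon^{-1}\}.$$

*Proof.* The upper bound follows from (9) and the test constructed in Theorem 1.

For the lower bound, let $D=\min\{d,\lfloor\log_2\epsilon^{-1}\rfloor\}$. If $D\le4$, use (13). Otherwise, split $\Theta$ into $N=2^D$ pieces of equal measure, according to which of the first $D$ coordinates exceed $1/2$. On piece $i$, let
$$Y(\theta)=\tfrac14\operatorname{sign}(m_i+\xi_i),$$
where $\xi_1,\dots,\xi_N$ are independent standard normals. Distinct pieces are at least $1/2$ apart, so Assumptions 2 and 3 hold. Any run, on a new or an old stream, can be simulated with at most one new draw from one source.

With $\Phi$ the standard normal distribution function, the mean on piece $i$ is $\frac12(\Phi(m_i)-\frac12)$. By concavity, this is at least $m_i/6$ for $0\le m_i\le1$. Take $g=0$, $\lambda=9\epsilon$, and $L=D-4$. Since $\epsilon\le1/32$, we have $\Delta_L\le\frac94\sqrt\epsilon\le1$. Each alternative in Lemma 3(b) then has $R^2\ge\lambda^2/72\ge\epsilon^2$. Therefore
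$$C_2(\epsilon)\ge\frac{D-4}{102\cdot81\,\epsilon^2}.\qquad\square$$

## 4 A Procedure with Guaranteed Precision

We now take $p=2$ and turn validation into a stopping rule. The user supplies a target MISE $\epsilon^2$, a slack $\eta\in(0,1)$, and a *builder*. This is any procedure that, given a budget $n$, uses at most $n$ runs and returns a metamodel. It may use MLMC, kriging, or a neural network, and no error analysis for it is required.

Put $A=(128c_1/\eta^3)^{1/2}$ and $\rho=1+\eta/16$. Every build and every check below uses fresh streams.

1. **Initialization** Set $t=1$.
2. **Build** Run the builder with budget $n_t=\rho^t d\epsilon^{-2}$, obtaining $g_t$.
3. **Check** Let $\tau_t$ be the largest power of two not exceeding $\epsilon/(At)$. Apply the screening estimator to $g_t$, with precision $\tau_t$ and the CRN probes of Proposition 2. Allow it four times the number of runs obtained by putting $R=\epsilon$ in (5).
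4. **Stopping Criterion** If the check finishes within its allowance and $\hat R\le(1-\eta/2)\epsilon$, return $\hat\mu=g_t$. Otherwise, increase $t$ by one and go to Step 2.

For a given output $Y$, let $n^*$ be any budget such that the builder's MISE is at most $(1-\eta)^2\epsilon^2$ for all $n\ge n^*$. The procedure does not know $n^*$.

**Theorem 3** Under Assumptions 1–3, for every builder,
$$\mathbb E\big[\|\hat\mu-\mu\|_2^2\,1\{\text{the procedure stops}\}\big]\le\epsilon^2.$$
If a finite $n^*$ exists, the procedure stops almost surely, and its expected number of runs is at most
$$68\,n^*/\eta+c_\eta\,d\,\epsilon^{-2},$$
where $c_\eta$ depends only on $\eta$.

*Proof.* Let $R_t=\|g_t-\mu\|_2$. If $R_t>(1-\eta/4)\epsilon$, acceptance requires $|\hat R-R_t|\ge\eta R_t/4$. By (4), this has conditional probability at most $16c_1\tau_t^2/(\eta R_t)^2$. Multiplying by $R_t^2$, such acceptances contribute at most
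$$\sum_{t\ge1}\frac{16c_1\tau_t^2}{\eta^2}\le\frac{32c_1\epsilon^2}{A^2\eta^2}=\frac{\eta\epsilon^2}4$$
to the expected squared error. All other acceptances together contribute at most $(1-\eta/4)^2\epsilon^2$. This proves the first claim.

Suppose $n_t\ge n^*$. Then $\mathbb E[R_t]\le(1-\eta)\epsilon$, and Markov's inequality gives $R_t\le(1-3\eta/4)\epsilon$ with probability at least $\eta/4$. Given this event, the check exceeds its allowance with probability at most $1/4$. By (4), its estimate exceeds the threshold with probability at most $16c_1/(A\eta)^2\le1/4$. So each such round stops the procedure with conditional probability at least $\eta/8$.

Let $t^*$ be the first round with $n_t\ge n^*$, so that $n_{t^*}\le\rho\max\{n^*,d\epsilon^{-2}\}$. Since $\rho(1-\eta/8)\le1-\eta/16$, the expected sum of the building budgets is at most
$$\sum_{t<t^*}n_t+n_{t^*}\sum_{k\ge0}(1-\eta/16)^k\le\frac{32n_{t^*}}\eta\le\frac{34}\eta\,(n^*+d\epsilon^{-2}).$$
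By (5) and (9), the allowance in round $t$ is at most $c(At)^4d\epsilon^{-2}$. This is at most $n_t$ once $t$ exceeds a number depending only on $\eta$. Checking therefore adds at most the sum of the building budgets, plus $c_\eta d\epsilon^{-2}$. □

**Corollary 1** Let $\Theta=[0,1]^d$ with $d\ge3$, and let $\mu_\ell$ be the multilinear interpolant of $\mu$ on the grid with spacing $2^{-\ell}$. There is an MLMC procedure with MISE at most $\epsilon^2$ for every output satisfying Assumptions 2 and 3. If $\|\mu_\ell-\mu\|_2$ is $\mathcal O(2^{-s\ell})$ for some $s\ge1$, its expected cost is
$$\mathcal O\big(\epsilon^{-2-(d-2)/s}\big).$$
The procedure needs neither $s$ nor the constant in the bound on $\|\mu_\ell-\mu\|_2$.

*Proof.* The level-$\ell$ interpolant of a realization of $Y$ is within $\kappa2^{-\ell}$ of that realization. Hence the $\ell$th refinement has variance at most $9\cdot4^{-\ell}$ per replication, at a cost of $(2^\ell+1)^d$ runs. Allocating replications as in Lemma 2, MLMC with finest level $L$ attains integrated variance at most $\epsilon^2/8$ at a known cost that is
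$$\mathcal O\big(2^{dL}+\epsilon^{-2}2^{(d-2)L}\big).$$
Let the builder use the largest $L$ it can afford, or return zero if it can afford none. Take $\eta=1/2$.

The squared bias is at most $\epsilon^2/8$ for all $L\ge L^*$, where $2^{L^*}$ is $\mathcal O(\epsilon^{-1/s})$. We may therefore take $n^*$ to be $\mathcal O(\epsilon^{-d/s}+\epsilon^{-2-(d-2)/s})$. The second term dominates because $s\ge1$. Apply Theorem 3. □

The hypothesis always holds with $s=1$, giving cost $\mathcal O(\epsilon^{-d})$. It holds with $s=2$ if $\mu$ has bounded second derivatives, which can happen even when every realization of $Y$ has kinks. The cost is then $\mathcal O(\epsilon^{-1-d/2})$.

## 5 Future Research

We have not determined the exact order at $\phi=1$. Our probes use only first differences, and interpolation combined with estimated variances might remove the logarithm.

The lower bound in Theorem 2 uses a domain with many separated pieces. On convex domains, Lipschitz functions concentrate, and the dependence on $d$ may be milder.

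Our constants are not optimized, and we report no computational experiments. An implementation should reuse the runs made by the builder and by the auxiliary metamodels. Doing so creates dependence that our analysis does not cover.

## A Relation to Previous Research

**Building metamodels.** The complexity theory of parametric integration (Heinrich, 2001, 2023) and the work on MLMC metamodeling (Rosenbaum and Staum, 2015; Zhang and Chen, 2025) concern the cost of construction. Equation (3) is the MLMC metamodel of that literature, with the usual allocation of replications. We are not aware of an earlier complexity analysis of validation with CRN.

**Stopping and validation.** The stopping rules of Giles (2008), Rosenbaum and Staum (2015), Collier et al. (2015), and Sung et al. (2024) infer the remaining bias from a model of its decay. Clancy et al. (2014) obtain guarantees by restricting the input to a cone of functions. Theorem 3 needs neither, because an unbiased run is available at every input. Kleijnen and Sargent (2000) give a methodology for metamodel validation, and Lam and Zhang (2022) validate prediction intervals for the output.

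**Nonparametric testing.** With independent noise and an evenly spread design, testing a Lipschitz regression function against $L_2$ alternatives takes order $\epsilon^{-2-d/2}$ observations (see Ingster and Suslina, 2003). Testing rates of this kind limit the adaptivity of confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006). Theorem 1 measures what is gained from control of the design, and what is gained in addition from control of the random numbers.

**Nested simulation.** The quantity $R^p$ is a nested expectation. Sun et al. (2011) study equal-replication designs for the variance of a conditional expectation. Broadie et al. (2011) and Giles and Haji-Ali (2019) allocate inner replications sequentially. Our problem requires estimating $R^2$ to accuracy of order $\epsilon^2$ when it is small, for which a generic square-root convergence rate would give cost $\epsilon^{-4}$.

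**Sampling at several precisions.** Examining many items roughly and few accurately is Levin's economical work investment strategy (see Goldreich, 2017). Attaching a uniform random threshold to each item comes from precision sampling (Andoni et al., 2011), and the weights in (1) are those of Horvitz and Thompson (1952). The median device in Lemma 1 is standard. For $p=2$, these ideas already lead to $\epsilon^{-2}$ times a power of $\log\epsilon^{-1}$, and we do not claim such a bound as new. Jamieson et al. (2016) and Chen et al. (2017) study related adaptive problems with independent sources, including rare biased sources like those in Lemma 3.

What we add is the combination of screening with MLMC probes, which removes the logarithms for $p=2$ and lowers the exponent for $p>2$, together with the lower bounds of Theorems 1 and 2 and the resulting stopping rule.
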